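# Which persistent gradient biases can an online learner survive, and at what price?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regret bounds for inexact online gradient methods charge for every unit of bias, so they are vacuous when the bias does not fade. This paper determines when that charge is necessary. The learner receives an unknown deterministic function of its decision and the true gradient, continuous in the decision and with relative error at most δ < 1. We prove that a family of such oracles containing the exact one admits sublinear regret if and only if every member is linear in the gradient. One learner then handles all of them, although online gradient descent can fail at every step size. When the distortion has Hölder smoothness s in dimension d ≥ 2, we find the minimax dynamic regret jointly in the horizon, gradient norm, variance and path length. The bias contributes a term of order $T^{1-s/d}$, which the variance multiplies. For strongly convex losses and Lipschitz distortions, the optimal exact-gradient rate returns, up to logarithms.**

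## I. Introduction

Gradient errors are often systematic. A feedback controller differentiates an imperfect model of its plant [2], and a network may be trained through feedback weights that differ from its forward weights [3]. Such an error recurs whenever the same gradient is met at the same decision, so averaging does not remove it.

In online optimization, a learner submits $x_t$, an adversary answers with a convex cost $f_t$, and the learner receives an estimate of $\nabla f_t(x_t)$. Al-Tawaha and Jin [1] asked how much bias and variance this estimate may carry before learning breaks down. They studied single updates of online gradient descent (OGD), found that bias and variance act separately there, and treated sublinear cumulative inexactness as a prerequisite for sublinear regret.

We address their question for all algorithms and over the whole horizon, allowing the cumulative bias to grow linearly. The contributions are:

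- **Which biases can be tolerated.** Exactly those that are linear in the gradient, with arbitrary continuous dependence on the decision (Theorem 3.2).
- **What they cost.** We obtain a sharp bias threshold and, below it, matching upper and lower bounds on dynamic regret (Theorem 3.3). The lower bound is the main technical step. It holds even if every gradient has the correct direction.
- **How curvature helps.** For strongly convex losses, a Lipschitz distortion leaves the optimal polynomial rate unchanged (Theorem 4.2).

## II. Related Work

With exact gradients and comparator path length $P$, the optimal dynamic regret has order $\sqrt{T(1+P)}$ for convex losses [4], [5]. For strongly convex losses it is $1+T^{1/3}P^{2/3}$, up to logarithms [6]. Analyses with inexact gradients add a cumulative error term [1], [7], [8], which a persistent bias makes linear in $T$. Corollary 4.1 of [1] places this term under a square root, which cannot hold in general. For $f_t(x)=x^2/2$ and a constant gradient error $b$, OGD settles at $-b$ and has linear regret.

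More is known for one fixed objective. Relative errors are studied in [9], [10], and a persistent state-dependent bias in [12]. The closest model is that of Bhaskara et al. [11], where gradients are multiplied by an unknown, slowly varying positive definite matrix. Those works descend a single function, which is unavailable when losses change. Barakat et al. [13] show that circulation can give OGD linear regret on hidden-convex losses, and Lemma 3.1 uses the same mechanism. We know of no earlier characterization or minimax rate for state-dependent bias with adversarial losses.

Our upper bounds reduce bias to regret against continuous transformations of the decision. They then use the fixed-point principle of [14], [15], chaining [16], and a boundary correction as in [17]. The strongly convex case also uses switching priors [18], second-order weights [19], [20], and comparator smoothing in the spirit of [21].

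The lower bound borrows the idea of a vector field built along a long path from Hirsch, Papadimitriou and Vavasis [22], and Bernoulli masking from [24]. Approximate fixed points can be found with $O(\epsilon^{-(d-1)})$ queries [23], so a different argument is needed to reach our exponent $d$.

## III. The Impact of Persistent Bias and Stochastic Noise on Dynamic Regret

Decisions lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$ and comparators in $\mathcal U=\{u:\|u\|\le D\}$, with $D\le R$. Norms are Euclidean or spectral. Before play, the environment fixes an *oracle* $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ and comparators with $\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$.

In round $t$, the learner submits $x_t$. The environment, knowing $x_t$ and the past, chooses a differentiable convex $f_t$ with $\|\nabla f_t\|\le G$ on $\mathcal X$. The learner sees only

$$y_t=\Phi(x_t,g_t)+\xi_t,\qquad g_t=\nabla f_t(x_t). \tag{1}$$

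Given everything chosen before it, $\xi_t$ has mean zero and second moment at most $\sigma^2$. The learner knows the numerical parameters and may randomize. Its dynamic regret is

$$\mathrm{DR}_T=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

The exact oracle is $\Phi(x,g)=g$. An oracle has *relative error* $\delta\in(0,1)$ if $\|\Phi(x,g)-g\|\le\delta\|g\|$ everywhere. It is *linear* if $\Phi(x,g)=B(x)g$ for some matrix field $B$. All proofs are in the Appendix. We first show that even a constant $B$ defeats OGD.

*Lemma 3.1:* Let $d=2$, $D=1$ and $\sigma=P=0$. For every $\delta\in(0,1)$ there is a constant $B$ with $\|B-I\|=\delta$ under which projected OGD, with any starting point and step-size rule, can be forced to have $\mathrm{DR}_T\ge\delta GT/2$. Repeating the projected step several times per round does not help.

Call a family of oracles **tolerable** if, for all $G,D>0$, there are a radius $R$ and a learner for each horizon with the following property. Under each member of the family, the worst-case regret with $\sigma=P=0$ is $o(T)$. The learner is not told which member is in use.

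*Theorem 3.2:* Consider a family of oracles that contains the exact oracle. Suppose each member has relative error $\delta<1$ and is continuous in $x$ for every $g$. The family is tolerable if and only if all its members are linear.

In that case $R=D/\sqrt{1-\delta^2}$ suffices, and the learner need not know the family. Moreover, $\mathrm{DR}_T=o(T)$ is attainable for every fixed $\sigma$ and every $P=o(T)$.

**The form of the bias decides.** Nonlinearity at a single decision, however slight, rules out sublinear regret. A linear distortion with 99% relative error does not.

**The bias is never identified.** Apart from the bound $G$, every transcript is consistent with every $B$: take linear losses with gradients $B(x_t)^{-1}y_t$. The learner has small regret under all these explanations at once.

To quantify the cost, rescale so that $D=1$. For $s>0$, let $\underline s$ be the largest integer strictly below $s$. For $H>0$, let $\mathcal B(s,H,\delta)$ consist of the fields on $\mathcal X$ with $\|B(x)-I\|\le\delta$ whose entries satisfy two conditions:

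- Their partial derivatives of orders $1,\dots,\underline s$ are bounded by $H$.
- Their partial derivatives of order $\underline s$ are $(s-\underline s)$-Hölder with constant $H$.

Thus $s=1$ means Lipschitz. Let $\mathcal R_T$ be the infimum over learners of the worst-case $\mathrm{DR}_T$ on this class. Define the *effective horizon* and the *bias threshold* by

$$\tau=\frac{G^2}{G^2+\sigma^2}\,T,\qquad \delta^\star=\sqrt{1-R^{-2}}.$$

*Theorem 3.3:* Let $d\ge2$.

(i) If $\delta>\delta^\star$, then $\mathcal R_T\ge\big(1-R\sqrt{1-\delta^2}\big)GT$.

(ii) Let $\delta\le\delta^\star$ and $s\ne d/2$. If $1\le s<d/2$, assume also that $H$ is at least a constant $H_0(d,s,\delta)$. Then

$$\boxed{\ \mathcal R_T\asymp GT\,\min\Big\{1,\ \tau^{-s/d}+\sqrt{\tfrac{1+P}{\tau}}\Big\}\ } \tag{2}$$

with constants depending only on $d,s,H,\delta,R$. For $s=d/2$, the same holds with an extra factor $\ln(2+\tau)$ in the upper bound.

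**Smooth distortions leave the rate unchanged.** For $s>d/2$, (2) is the rate for unbiased gradients.

**Bias and variance multiply.** The first term in (2) contributes $GT^{1-s/d}(1+\sigma^2/G^2)^{s/d}$. The separation that [1] finds for one update therefore fails over the horizon. Path length, by contrast, enters additively.

The lower bound in (2) combines the next two lemmas. For $s\ge d/2$, the second suffices.

*Lemma 3.4:* Let $d\ge2$. Suppose $s<1$, or $s\ge1$ and $H\ge H_0(d,s,\delta)$. For every $R$,

$$\mathcal R_T\ge c\,GT(1+\tau)^{-s/d},\qquad c=c(d,s,H,\delta)>0.$$

This holds even for linear losses and $B(x)$ a scalar multiple of $I$. For $s=1$, one can take $c=c'\delta/d$ with $c'$ absolute.

*Lemma 3.5:* Even for $B=I$, the minimax regret is at least $c\,GT\min\{1,\sqrt{(1+P)/\tau}\}$, with $c>0$ absolute.

**The role of dimension.** Under an unknown Lipschitz error in the gradient's length alone, average regret $\epsilon G$ requires at least $(c'\delta/(d\epsilon))^d-1$ rounds.

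## IV. Case Study: Fixed-Point Online Gradient Descent

Write $M=B^{-1}$. Without noise, the linearized regret of a round is $\langle y_t,M(x_t)^\top(x_t-u_t)\rangle$. Each guess for $M$ and $u_t$ thus defines a vector field. Where a weighted average of these fields vanishes, the weighted regret is zero whatever $y_t$ may be.

The algorithm takes finite sets $\mathcal A_0,\dots,\mathcal A_J$ of continuous matrix fields, with $\sup_x\|A(x)\|\le\epsilon_j$ for $A\in\mathcal A_j$. They describe $M$ at successively finer resolutions. Each element of each set runs its own copy of OGD. Put $m=\lceil T/\tau\rceil$, $N=\lceil T/m\rceil$, and

$$\eta_j=\frac1{G\epsilon_j}\sqrt{\frac{1+P}{N}},\qquad \lambda_j=\frac1{RG\epsilon_j}\sqrt{\frac{1+P+\ln|\mathcal A_j|}{N}}.$$

**Algorithm 1** Fixed-point online gradient descent

Start with $w_1^A=0$ and uniform probabilities $\pi_1^A$ on each $\mathcal A_j$. For $k=1,\dots,N$:

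1. Form $v_k(x)=\sum_j\sum_{A\in\mathcal A_j}\pi_k^A\,A(x)^\top(x-w_k^A)$.
2. Choose $z_k$ with $z_k=\Pi_{\mathcal X}(z_k-v_k(z_k))$, where $\Pi$ denotes projection. It exists by Brouwer's theorem.
3. Submit $z_k$ for $m$ rounds, or until round $T$. Let $Y_k$ be the sum of the observations divided by $m$.
4. If $\|z_k\|=R$ and $\langle Y_k,z_k\rangle<0$, set $\tilde Y_k=Y_k-\langle Y_k,z_k\rangle z_k/R^2$. Otherwise set $\tilde Y_k=Y_k$.
5. For $A\in\mathcal A_j$, set $r_k^A=\langle A(z_k)\tilde Y_k,z_k-w_k^A\rangle$ and update, normalizing within $\mathcal A_j$:
$$\pi_{k+1}^A\propto\pi_k^Ae^{\lambda_jr_k^A},\qquad w_{k+1}^A=\Pi_{\mathcal U}\big(w_k^A-\eta_jA(z_k)\tilde Y_k\big).$$

*Lemma 4.1:* Let $\|B(x)-I\|\le\delta\le\delta^\star$ on $\mathcal X$, and let $1+P\le\tau$. Suppose $\sup_x\|M(x)-\sum_jA_j(x)\|\le\epsilon$ for some $A_j\in\mathcal A_j$. Then, with $C$ absolute,

$$\mathrm{DR}_T\le CRGT\bigg[\epsilon+\sqrt{\frac{1+P}{\tau}}+\sum_{j=0}^J\epsilon_j\sqrt{\frac{1+P+\ln|\mathcal A_j|}{\tau}}\bigg].$$

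*Corollary 4.1:* With suitable sets $\mathcal A_j$, Algorithm 1 gives the upper bounds of Theorem 3.3(ii).

Strong convexity permits a coarse description of $M$ far from the comparator. A variant of the algorithm exploits this.

*Theorem 4.2:* Suppose every $f_t$ is $\mu$-strongly convex on $\mathcal X$, $B\in\mathcal B(1,H,\delta)$ and $\delta<\delta^\star$. For $T\ge2$, a learner that does not know $P$ achieves

$$\mathrm{DR}_T\le C\big(\ln T+T^{1/3}(P\ln T)^{2/3}\big),$$

where $C$ depends only on $d,H,\delta,R,G,\sigma,\mu$.

This bound has no cumulative inexactness term. Up to logarithms, its dependence on $T$ and $P$ is optimal even for exact gradients [6].

## V. Examples

**The perturbations of [1].** For a fixed vector $\beta\ne0$, neither $g+b\beta$ nor $g+b\|g\|\beta$ is linear when $b\ne0$. Appendix B applies to both. No learner has sublinear regret both with and without such a bias, even for i.i.d. linear losses.

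**An incorrect Jacobian.** Suppose the convex cost is $f_t=\ell_t\circ F$, where $F$ has a continuous invertible Jacobian $J$. Differentiating through a continuous model $\hat J$ gives $B=\hat J^\top J^{-\top}$. If $\sup_x\|B(x)-I\|\le\delta^\star$, sublinear regret is attainable without correcting the model.

**Bias and variance together.** Take $d=4$, $s=1$, $H\ge H_0$, $G=1$, $P=0$ and $\sigma^2=\sqrt T$. Bias alone costs $\Theta(T^{3/4})$, and so does noise alone. Together they cost $\Theta(T^{7/8})$.

## VI. Conclusion

Among continuous deterministic biases with relative error below one, linearity in the gradient is necessary and sufficient for tolerance. Formula (2) gives the price in terms of dimension, smoothness, variance and drift.

Several limits remain. The algorithms use large covers and fixed points, and we do not claim that they are efficient. Lemma 3.4 and the state-dependent case of Theorem 3.2 use an adversary that sees the current decision. For deterministic learners without noise, this is equivalent to fixing the losses in advance. Randomized learners facing an oblivious adversary may do better. The logarithm at $s=d/2$ and the case of small $H$ with $1\le s<d/2$ are also left open.

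## VII. Appendix

### A. Proofs of Lemma 3.1 and Theorem 3.3(i)

Let $\phi=\arcsin\delta$ and let $Q_\alpha$ be planar rotation by $\alpha$. Then $\|\cos\phi\,Q_{\pm\phi}-I\|=\delta$.

For the lemma, take $B=\cos\phi\,Q_\phi$ and choose $u$ with $\|u\|=1/2$ and $\|x_1-u\|\ge1/2$. Use linear losses with

$$g_t=G\,Q_{\pi/2-\phi}\frac{x_t-u}{\|x_t-u\|}.$$

Then $y_t\perp x_t-u$, and the round's regret is $\delta G\|x_t-u\|$. Steps along $y_t$ without active projection cannot decrease the distance to $u$. An active projection lands on the sphere $\|x\|=R$, and repeating the same step keeps the iterate there. Hence $\|x_t-u\|\ge1/2$ throughout.

For Theorem 3.3(i), use the constant gradients $g_\pm=G(\cos\phi\,e_1\pm\sin\phi\,e_2)$ and comparators $-g_\pm/G$. Let $B_\pm$ act as $\cos\phi\,Q_{\mp\phi}$ on the first two coordinates and as the identity elsewhere. Both environments report $G\cos\phi\,e_1$. Their average regret per round is at least $G(1-R\cos\phi)$. ∎

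### B. Proof of Theorem 3.2

*Necessity.* This part uses only continuity in $x$ and boundedness of $\Phi(x,g)$ when $g$ is bounded. Suppose $\varphi=\Phi(x_0,\cdot)$ is not linear. Then some finitely supported law $\nu$ satisfies

$$\mathbb E_\nu g=0,\qquad v:=\mathbb E_\nu\varphi(g)\ne0.$$

Otherwise, centered laws on $\{0\}$ and on $\{g,-cg\}$, $c>0$, would make $\varphi$ homogeneous. Uniform laws on the triples $(g,g',-g-g')$ would then make it additive.

Set $D=\|x_0\|+1$ and $u'=x_0-v/\|v\|$. Let $G$ bound $\|g\|$ and $\|\Phi(x,g)\|$ for all $g$ in the unit sphere or the support of $\nu$. By continuity, there is $\rho>0$ such that

$$\langle\mathbb E_\nu\Phi(x,g),x-u'\rangle\ge\|v\|/2\quad\text{whenever }\|x-x_0\|\le\rho.$$

Given any $R$, put $\lambda=\rho/(2G(R+D))$ and

$$\Lambda(x,g)=\langle g,x-x_0\rangle+\lambda\langle\Phi(x,g),x-u'\rangle.$$

If $\|x-x_0\|\le\rho$, averaging over $\nu$ yields a $g$ with $\Lambda\ge\lambda\|v\|/2$. Elsewhere in $\mathcal X$, the choice $g=(x-x_0)/\|x-x_0\|$ gives $\Lambda\ge\rho/2$. Select $g_t$ from $x_t$ in this way.

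Consider two environments. The first has oracle $\Phi$, losses $\langle g_t,\cdot\rangle$ and comparator $x_0$. The second has the exact oracle, losses $\langle\Phi(x_t,g_t),\cdot\rangle$ and comparator $u'$. Their observations coincide, and

$$\mathrm{DR}_T^{(1)}+\lambda\,\mathrm{DR}_T^{(2)}\ge\tfrac12T\min\{\rho,\lambda\|v\|\}.$$

So the family is not tolerable.

If $\Phi$ does not depend on $x$, i.i.d. losses suffice. Draw $g_t=-v$ with a small probability $\alpha$, and from $\nu$ otherwise. The mean gradients in the two environments are $-\alpha v$ and $v'=(1-\alpha)v+\alpha\varphi(-v)$. With comparators $v/\|v\|$ and $0$,

$$\alpha^{-1}\mathrm{DR}_T^{(1)}+\mathrm{DR}_T^{(2)}\ge T\big(\|v\|-R\|v'-v\|\big)\ge T\|v\|/2.$$

*Sufficiency.* Rescale to $D=1$. The inverses of continuous fields with $\|B(x)-I\|\le\delta$ on $\mathcal X$ form a separable set in the uniform norm. Fix a dense sequence $M_1,M_2,\dots$. Apply Lemma 4.1 with $J=0$, $\mathcal A_0=\{M_1,\dots,M_T\}$ and $\epsilon_0=1/(1-\delta)$. For each fixed $B$, the approximation error $\epsilon$ tends to zero. So does $(1+P+\ln T)/\tau$ when $\sigma$ is fixed and $P=o(T)$. ∎

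### C. Proof of Lemma 3.4

We construct a random environment and bound its average regret. It is built from a field that, in the upper half-space, equals $e_d$ except on a thin random string inside a long tube. On the explored part of the tube, the adversary reports the field itself. On the unexplored part it reports $e_d$, which is usually correct and reveals nothing.

**Step 1: the tube.** Let $n_0=\lceil(1+\tau)^{1/d}\rceil$. Take a nearest-neighbor path that starts at $e_d$ and visits each point of $\{0,\dots,n_0-1\}^{d-1}\times\{1,\dots,n_0\}$ once. Prepend the edge from $0$ to $e_d$. Dilate by a large absolute constant $c_0$, and replace each corner by a copy of one smooth planar quarter-turn of curvature at most $1/2$.

This gives a unit-speed curve $\gamma:[0,\ell]\to\mathbb R^d$ with $\ell\ge4n_0^d\ge4(1+\tau)$. Carry the normal frame $e_1,\dots,e_{d-1}$ along it, rotating in the plane of each turn, to obtain $\nu_1(q),\dots,\nu_{d-1}(q)$. The map

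$$(q,b)\mapsto\gamma(q)+\sum_ib_i\nu_i(q),\qquad 0\le q\le\ell,\quad\|b\|\le1,$$

gives coordinates on an embedded tube $\mathcal T\subset[-n,n]^{d-1}\times[0,n]$, where $n=2c_0n_0$. The part of $\mathcal T$ at height at most 1 is the straight piece $q\le1$, where the map is $(q,b)\mapsto(b,q)$.

The tube consists of straight pieces and congruent turns. Hence the derivatives of the coordinates $(q,b)$, of each positive order, are bounded independently of $n$.

**Step 2: the field.** Fix three smooth functions:

- $\vartheta:[0,\infty)\to[0,\pi]$ vanishes near $0$ and equals $\pi$ on $[1/16,\infty)$.
- $\kappa:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/4]$ and equals 1 on $[3/4,\infty)$.
- $\psi:\mathbb R\to[0,1]$ is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$.

For $c\in[0,1]$ and $b\in\mathbb R^{d-1}$, define the unit vector

$$S_c(b)=\Big(\sin\big(c\vartheta(\|b\|)\big)\frac b{\|b\|},\ -\cos\big(c\vartheta(\|b\|)\big)\Big),\qquad S_c(0)=-e_d.$$

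It is smooth with bounded derivatives. Also $S_0=-e_d$, and $S_1(b)=e_d$ for $\|b\|\ge1/16$.

Draw $\zeta_2,\zeta_3,\dots$ independently and uniformly from $[-1/4,1/4]$, and set $Z(q)=\sum_{k\ge2}\zeta_k\psi(q-k)$. Then $|Z|\le1/2$, and $Z(q)=0$ for $q\le1$. For an integer $k$ and $q\le k$, the value $Z(q)$ depends only on $\zeta_2,\dots,\zeta_k$. For $z=(z',z_d)$, put

$$W(z)=\begin{cases}S_{\kappa(z_d+1)}(z'),&z_d\le0,\\ e_d+\kappa(\ell-q)\big(S_1(b-Z(q)e_1)-e_d\big),&z\in\mathcal T\text{ with coordinates }(q,b),\\ e_d,&\text{otherwise.}\end{cases}$$

Near $z_d=0$, all three formulas give $S_1(z')$. Near the side and far end of the tube, the second gives $e_d$. So $W$ is smooth, with derivative bounds independent of $n$ and $\zeta$.

We have $\|W\|\le1$, with equality outside the end piece $q>\ell-1$. Finally,

$$|z_i|>n\ \Longrightarrow\ z_iW_i(z)\ge0. \tag{3}$$

Indeed, if $z_d>0$, such a point lies outside the tube and $W=e_d$. If $z_d\le0$, the first $d-1$ components of $W$ are a nonnegative multiple of $z'$, and $W=-e_d$ once $z_d\le-1$.

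**Step 3: the bias.** Let $\mathrm{sat}$ be a smooth odd function that is the identity on $[-1,1]$, is constant on $[3,\infty)$, and satisfies $0\le\mathrm{sat}(r)\le\min\{r,2\}$ for $r\ge0$. Apply it coordinatewise. For $0<a\le\delta/(6d)$, define

$$h(x)=d\,a\,\big[n^{-s}W(nx/a)-\mathrm{sat}(x/a)\big].$$

Draw $i\in\{1,\dots,d\}$ and $\varsigma\in\{\pm1\}$ uniformly and independently of $\zeta$. Set

$$B(x)=\big(1-\varsigma h_i(x)\big)^{-1}I,\qquad u_t=\varsigma e_i.$$

Since $|h_i|\le3da\le\delta/2$, we have $\|B(x)-I\|\le\delta$.

Derivatives of order $j$ of $an^{-s}W(nx/a)$ are $O(a^{1-j}n^{j-s})$. Interpolating between orders $\underline s$ and $\underline s+1$, and treating $\mathrm{sat}$ likewise, bounds the order-$s$ Hölder norm of $h$ by $C(d,s)a^{1-s}$.

For $s\ge1$, take $a=\delta/(6d)$. The map $r\mapsto(1-r)^{-1}$ is smooth on $[-1/2,1/2]$, so $B\in\mathcal B(s,H_0,\delta)$ for some $H_0(d,s,\delta)$. For $s<1$, the Hölder constant of $B$ is at most four times that of $h_i$. A small enough $a$ then accommodates any $H>0$.

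Averaging over $i$ and $\varsigma$ gives

$$\mathbb E_{i,\varsigma}\big[(1-\varsigma h_i(x))(x-\varsigma e_i)\big]=x+\frac{h(x)}d=O(x)+an^{-s}W(nx/a), \tag{4}$$

where $O(x):=x-a\,\mathrm{sat}(x/a)$. Each component $O_j(x)$ vanishes for $|x_j|\le a$ and satisfies $x_jO_j(x)\ge0$.

**Step 4: the adversary.** Let $\chi_t$ be fresh Bernoulli variables with mean $p=\tau/T$. Put $k_t=2+\sum_{t'<t}\chi_{t'}$ and $z_t=nx_t/a$. If $k_t>\ell-1$, set $\omega_t=0$. Otherwise set

$$\omega_t=\begin{cases}e_d,&z_t\in\mathcal T\text{ with }q>k_t,\\ W(z_t),&\text{otherwise.}\end{cases}$$

The loss and observation are

$$f_t(x)=\tfrac G2\big(1-\varsigma h_i(x_t)\big)\langle\omega_t,x\rangle,\qquad y_t=\frac{G\chi_t}{2p}\,\omega_t.$$

Then $\|g_t\|\le G$ and $B(x_t)g_t=G\omega_t/2$. The noise is centered, with second moment at most $G^2(1/p-1)/4\le\sigma^2$. So the environment is admissible.

The observations do not involve $i$ or $\varsigma$. By (4), the average regret is

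$$\frac G2\sum_t\mathbb E\big\langle\omega_t,\ O(x_t)+an^{-s}W(z_t)\big\rangle. \tag{5}$$

Here $\langle\omega_t,O(x_t)\rangle\ge0$. Inside the tube this holds because $O(x_t)=0$, and outside it follows from (3).

Condition on the $\chi$'s and the learner's random seed. By induction, $x_t$ depends only on those $\zeta_j$ with $j<k_t$. Indeed, $y_t=0$ when $\chi_t=0$. When $\chi_t=1$, the observation involves only indices $j\le k_t<k_{t+1}$.

Condition also on $(\zeta_j)_{j<k_t}$, and suppose $k_t\le\ell-1$. In the second case of the definition of $\omega_t$, we have $\langle\omega_t,W(z_t)\rangle=1$.

In the first case, an integer $j$ nearest to $q$ satisfies $j\ge k_t$ and $\psi(q-j)=1$. Thus $Z(q)$ is the still-uniform variable $\zeta_j$ plus an independent term, and

$$\Pr\big(|b_1-Z(q)|<1/16\big)\le1/4.$$

Outside this event $W(z_t)=e_d$. The conditional mean of $\langle\omega_t,W(z_t)\rangle$ is therefore at least $3/4-1/4=1/2$.

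By Markov's inequality, $k_t\le2+2\tau\le\ell-1$ with probability at least $1/2$. Hence (5) is at least $GTan^{-s}/8$. Since $n\le4c_0(1+\tau)^{1/d}$, the lemma follows. ∎

### D. Proof of Lemma 3.5

Let $K=1+\lfloor P/2\rfloor\ge(1+P)/3$ and $n=\lceil2\tau/K\rceil$. Split the rounds into at most $K$ segments of length at most $\lceil T/K\rceil$. For each segment, draw independent uniform signs $\zeta_1,\dots,\zeta_n$ and use the comparator $-\mathrm{sign}(\sum_k\zeta_k)e_1$. The path length is at most $P$.

Take $p$ and $\chi_t$ as above. In round $t$, let $k-1$ count the earlier successes in the current segment. Use $f_t(x)=G\zeta_k\langle e_1,x\rangle$ if $k\le n$, and $f_t=0$ otherwise. Report $y_t=\chi_tg_t/p$, whose variance is at most $\sigma^2$.

The learner has not seen $\zeta_k$, so its expected loss is zero. If $k\le n$, the comparator's expected loss is $-G\,\mathbb E|\sum_j\zeta_j|/n\le-G/\sqrt{3n}$. Markov's inequality gives $\Pr(k\le n)\ge1/2$. The regret is thus at least $GT/(2\sqrt{3n})$, and $n\le1+6\tau/(1+P)$. ∎

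### E. Proofs of Lemma 4.1 and Corollary 4.1

Squaring $\|y-My\|\le\delta\|My\|$ gives

$$2\langle My,y\rangle\ge\|y\|^2+(1-\delta^2)\|My\|^2\ge2\sqrt{1-\delta^2}\,\|y\|\|My\|.$$

Consequently,

$$\langle M(x)x,x-u\rangle\ge0\quad\text{if }\|x\|=R\text{ and }\|u\|\le R\sqrt{1-\delta^2}. \tag{6}$$

This covers all $u\in\mathcal U$, because $\delta\le\delta^\star$.

Let $\bar u_k$ be the comparator in the first round of block $k$. Convexity and the identity $g_t=M(x_t)(y_t-\xi_t)$ give

$$\mathrm{DR}_T\le m\,\mathbb E\sum_k\langle M(z_k)Y_k,z_k-\bar u_k\rangle+GmP. \tag{7}$$

Moreover, $\mathbb E\|\tilde Y_k\|^2\le\mathbb E\|Y_k\|^2\le8G^2+2\sigma^2/m\le10G^2$.

Step 4 of the algorithm adds a nonnegative multiple of $z_k$, and does so only on the boundary. By (6), it cannot decrease the summand in (7). That summand is therefore at most

$$2R\epsilon\|Y_k\|+\sum_jr_k^{A_j}+\sum_j\langle A_j(z_k)\tilde Y_k,w_k^{A_j}-\bar u_k\rangle. \tag{8}$$

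At the fixed point, either $v_k(z_k)=0$, or $\|z_k\|=R$ and $v_k(z_k)$ is a negative multiple of $z_k$. In both cases,

$$\sum_j\sum_{A\in\mathcal A_j}\pi_k^Ar_k^A=\langle\tilde Y_k,v_k(z_k)\rangle\le0. \tag{9}$$

On level $j$ we have $|r_k^A|\le2R\epsilon_j\|Y_k\|$. Hoeffding's lemma, applied to the normalizing constants, gives the exponential-weights bound

$$\sum_k\Big(r_k^{A_j}-\sum_{A\in\mathcal A_j}\pi_k^Ar_k^A\Big)\le\frac{\ln|\mathcal A_j|}{\lambda_j}+2\lambda_jR^2\epsilon_j^2\sum_k\|Y_k\|^2. \tag{10}$$

On $\mathcal U$, the function $\|w-u\|^2$ is 4-Lipschitz in $u$. Telescoping the projected gradient steps therefore gives

$$\sum_k\langle A_j(z_k)\tilde Y_k,w_k^{A_j}-\bar u_k\rangle\le\frac{1+4P}{2\eta_j}+\frac{\eta_j\epsilon_j^2}2\sum_k\|Y_k\|^2. \tag{11}$$

In expectation, the right sides of (10) and (11) total at most $28RG\epsilon_j\sqrt{N(1+P+\ln|\mathcal A_j|)}$. Now combine (7)–(11). The lemma follows from $mN\le2T$, $N\ge\tau/2$ and $mP\le2T\sqrt{(1+P)/\tau}$.

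For the corollary, the trivial bound $2RGT$ handles $1+P>\tau$. Otherwise we use the Kolmogorov–Tikhomirov estimate [25, Thm. 2.7.1]. It states that a Hölder ball of order $s$ on a bounded convex body in $\mathbb R^d$ has uniform $\epsilon$-covers of logarithmic size $O(\epsilon^{-d/s})$.

Inversion is $(1-\delta)^{-2}$-Lipschitz on our matrices. So the class of inverse fields contains $2^{-j}$-covers $\mathcal N_j$ with $\ln|\mathcal N_j|\le C2^{jd/s}$. Take $\mathcal A_0=\mathcal N_0$ and $\epsilon_0=1/(1-\delta)$. For $j\ge1$, let $\mathcal A_j$ consist of the elements of $\mathcal N_j-\mathcal N_{j-1}$ with uniform norm at most $\epsilon_j=3\cdot2^{-j}$.

Telescoping nearest approximations gives $\epsilon=2^{-J}$. Thus

$$\frac{\mathrm{DR}_T}{GT}\le C\Big[2^{-J}+\sqrt{\tfrac{1+P}\tau}+\tau^{-1/2}\sum_{j=0}^J2^{j(d/(2s)-1)}\Big].$$

Choose $J=\lceil(s/d)\log_2\tau\rceil$. The last term is $O(\tau^{-s/d})$ for $s<d/2$, $O(\tau^{-1/2})$ for $s>d/2$, and $O(\tau^{-1/2}\ln(2+\tau))$ for $s=d/2$. With Lemmas 3.4 and 3.5, this completes Theorem 3.3. ∎

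### F. Proof of Theorem 4.2

**Step 1: a localized cover.** The inverse fields are $H'$-Lipschitz, where $H'=dH/(1-\delta)^2$. Let $D'=R\sqrt{1-\delta^2}>1$, and fix $w\in T^{-1}\mathbb Z^d$ with $\|w\|\le D'$.

Put $\rho_j=2^{1-j}R$ for $0\le j\le\lceil\log_2T\rceil$, and let $\alpha=\mu/(16G(1+2H'))$. Choose an $\alpha\rho_j$-net of $\{x\in\mathcal X:\|x-w\|\le\rho_j\}$, of size at most $C$.

For each inverse field $M$, record a cell of diameter $1/T$ containing $M(w)$. For each point $z$ of the $j$th net, also record a cell of diameter $\alpha\rho_j$ containing $M(z)-M(w)$. This difference has norm at most $H'\rho_j$, so $C$ cells suffice for it. There are at most $T^C$ records in total.

Two fields with the same record satisfy

$$\|M(x)-M'(x)\|\le\frac\mu{8G}\|x-w\|+\frac CT. \tag{12}$$

Indeed, when $\rho_j/2<\|x-w\|\le\rho_j$, their difference is at most $1/T+(1+2H')\alpha\rho_j$. All remaining points lie within $R/T$ of $w$.

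Keep one field per record for each $w$. This gives a set $\mathcal E$ of at most $T^C$ pairs $(M',w)$.

**Step 2: the learner.** An expert is a sequence $\iota=(M_t^\iota,w_t^\iota)_{t\le T}\in\mathcal E^T$. Its initial weight $\pi_1^\iota$ is its probability under the chain that starts uniformly and resamples uniformly with probability $1/T$ per round. A sequence with $S$ switches has $\ln(1/\pi_1^\iota)\le C(1+S)\ln T$.

Put $V=(4G^2+\sigma^2)/(1-\delta)^2$ and $\lambda=\mu/(4V)$. Submit a zero $x_t$ of

$$v_t(x)=\sum_\iota\pi_t^\iota\,e^{-\lambda^2V\|x-w_t^\iota\|^2/2}\,M_t^\iota(x)^\top(x-w_t^\iota).$$

By (6), $\langle v_t(x),x\rangle\ge0$ on the boundary, so any fixed point as in Algorithm 1 is such a zero. With $r_t^\iota=\langle M_t^\iota(x_t)y_t,x_t-w_t^\iota\rangle$ and $\Delta_t^\iota=\|x_t-w_t^\iota\|^2$, update

$$\pi_{t+1}^\iota=\pi_t^\iota\,e^{-\lambda^2V\Delta_t^\iota/2}\big(1+\lambda r_t^\iota+\tfrac12\lambda^2(r_t^\iota)^2\big).$$

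When summed over $\iota$, the linear terms cancel because $v_t(x_t)=0$. The conditional mean of $(r_t^\iota)^2$ is at most $V\Delta_t^\iota$. The total weight is therefore a supermartingale, and Jensen's inequality gives $\mathbb E\ln\pi_{T+1}^\iota\le0$.

Since $\ln(1+z+z^2/2)\ge z-z^2/2$ for every real $z$,

$$\mathbb E\sum_t\big(r_t^\iota-\tfrac\mu4\Delta_t^\iota\big)\le\lambda^{-1}\ln(1/\pi_1^\iota).$$

Take any fixed grid path $(w_t)$ in the ball of radius $D'$, with $S$ switches. Pair each $w_t$ with the representative of the true field's record. By (12) and $\|B(x_t)g_t\|\le2G$, the conditional mean of $r_t^\iota$ is at least $\langle g_t,x_t-w_t\rangle-\frac\mu4\Delta_t^\iota-C/T$. Hence

$$\mathbb E\sum_t\Big(\langle g_t,x_t-w_t\rangle-\frac\mu2\|x_t-w_t\|^2\Big)\le C(1+S)\ln T. \tag{13}$$

**Step 3: rounding the comparator.** Let $\epsilon$ be the least positive multiple of $1/T$ that is at least $(P\ln T/T)^{1/3}$. If $\epsilon\sqrt d>D'-1$, the theorem follows from the trivial bound $2RGT$ after enlarging $C$.

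Otherwise, draw one $\theta$ uniformly from $[0,1)^d$, independently of the game. Set $w_t=\epsilon\lfloor u_t/\epsilon+\theta\rfloor$ coordinatewise. Then

$$\mathbb E_\theta w_t=u_t,\qquad\|w_t-u_t\|\le\epsilon\sqrt d,\qquad\mathbb E_\theta S\le\sqrt d\,P/\epsilon.$$

Average (13) over $\theta$ and use strong convexity to obtain

$$\mathrm{DR}_T\le C(1+P/\epsilon)\ln T+\tfrac12\mu dT\epsilon^2.$$

The choice of $\epsilon$ gives the claim. ∎
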